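# The Optimum of Flow-Process Merging and Guided Distillation Is Singular

Claude

*Autonomous unpublished manuscript*

## Abstract

Two ways of building a generative model from pre-trained ones minimize the same functional: (i) flow-process intersection, which matches several priors along their noising processes, and (ii) distribution matching distillation from guided or multiple teachers. Both are meant to return a product of experts. We prove that, for models whose marginals are noised copies of their output, **the optimum has no density**. It lies on a Lebesgue-null analytic set, as does every equilibrium of idealized training. This holds in every dimension, for all priors of finite variance whose velocities differ by more than an affine map, for all intersection weights, and for all guidance scales outside a discrete set. The noise schedule may be discrete or continuous, provided its smallest level is positive and avoids a countable set. The reason is that complex zeros of noised densities carry quantized charges, whereas merging demands fractional ones. We also prove a sharp bound on the variance of the optimum. It shows that guidance can collapse the optimum to a single point at a finite guidance scale.

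## 1 Introduction

Pre-trained flows are increasingly used as ingredients for new models. De Santi et al. (2026) formalize this through density operators. Their intersection operator minimizes a weighted sum of KL divergences to the priors and returns their geometric mean. Scores cannot be reliably read from velocities at zero noise, so they make the operator scalable by integrating these divergences along the noising process.

The same integrated divergence drives few-step distillation (Wang et al., 2023; Luo et al., 2023; Yin et al., 2024). Additional teachers enter with positive weights, and classifier-free guidance introduces a negative one (Anantaraman et al., 2026).

With one unguided prior, the optimum is that prior. With several, each noise level has its own preferred density, and these densities need not come from a common clean distribution. The global optimum has therefore remained unidentified (Yu et al., 2026). This leads to the question:

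> *Which distribution is optimal when pre-trained flows are merged along their noising processes?*

**Our approach.** We characterize the optimum through its first variation, which is real-analytic (Sec. 3). A model with a density can be optimal only if this function is constant. Excluding that possibility is the main task, because the function depends on an unknown measure and may mix a continuum of noise levels. We continue it into complex space until it meets a zero of a noised density, and show that the resulting singularity cannot cancel (Sec. 4). We then give conditions under which the collapse is macroscopic (Sec. 5) and work out examples (Sec. 6).

**Our contributions.**

- A singularity theorem for flow-process intersection and guided distillation, with no smoothness, log-concavity or overlap assumption on the priors (Theorem 4.1).
- A proof that minimizing the flow-process objective drives the original intersection objective to $+\infty$, and that the optimum is a finite set of points for bounded product priors (Corollaries 4.2 and 4.3).
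- A sharp variance bound, and a dimension bound that extends to approximate minimizers (Theorem 5.1).

## 2 Background and Notation

Let $\mathcal P_2$ be the probability measures on $\mathbb R^d$ with finite second moment. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, let $P_t$ be convolution with $\gamma_t$, and let $G\sim\mathcal N(0,I)$.

**Score-retaining flows.** Flow matching on $X\sim\mu$ uses the marginals of $a_rX+b_rG$. After division by $a_r$, these are $P_t\mu$ with $t=(b_r/a_r)^2$. Rescaling preserves KL divergences, so we index marginals by the noise variance $t$. The velocity, the score $\nabla\log P_t\mu$, and the denoiser

$$m_t^\mu(x)=\mathbb E[X\mid X+\sqrt t\,G=x]=x+t\nabla\log P_t\mu(x)$$

determine one another by affine formulas. We call a flow *score-retaining* if it has this form with $\mu$ its own output law. De Santi et al. (2026, Secs. 4 and 6) rely on this property to read scores from velocities. In distillation the marginals are $P_t\mu$ by construction.

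**Schedules.** A schedule is a finite nonzero measure $\lambda$ with compact support in $(0,\infty)$. Write $\tau=\min\operatorname{supp}\lambda$. The schedule is *regular of order $\beta$* in either of two cases:

- $\beta=0$ and $\tau$ is isolated in the support;
- $\beta>0$ and $\lambda([\tau,\tau+s])/s^\beta$ has a finite positive limit as $s\downarrow0$.

Finite grids have order $0$. A density that is positive and right-continuous at $\tau$ has order $1$.

## 3 Flow-Process Merging as Probability-Space Optimization

Fix priors $p_1,\dots,p_n\in\mathcal P_2$ and real weights with $\sum_i\alpha_i=1$. We also allow a reward $f$, which is a polynomial of degree at most two throughout.

> **Flow-Process Merging over Score-Retaining Flows**
>
> $$\min_{\nu\in\mathcal P_2}\ J(\nu):=\int\sum_{i=1}^n\alpha_i\,D_{KL}(P_t\nu\,\|\,P_tp_i)\,\lambda(dt)-\mathbb E_\nu f.\tag{1}$$

**Intersection.** Positive weights give the objective of De Santi et al. (2026, Sec. 5), restricted to score-retaining flows. For $f=0$, the intended solution is proportional to $\prod_ip_i^{\alpha_i}$.

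**Guidance.** Weights $(w,1-w)$ on a conditional prior $p_c$ and an unconditional prior $p_\varnothing$ give distribution matching at guidance scale $w>1$, with an exact student score and fixed noise weights.

Up to a constant, the first variation of $J$ at $\nu$ is

$$\Phi_\nu=\int P_th_t\,\lambda(dt)-f,\qquad h_t=\log P_t\nu-\sum_i\alpha_i\log P_tp_i.\tag{2}$$

Let $V=-f-\int P_t\big(\sum_i\alpha_i\log P_tp_i\big)\lambda(dt)$ be the part that does not depend on $\nu$.

**Proposition 3.1 (Optimality conditions).** *The function $\Phi_\nu$ is real-analytic, and for all $\mu,\nu\in\mathcal P_2$,*

$$J(\mu)=\int\Phi_\nu\,d\mu+\int D_{KL}(P_t\mu\,\|\,P_t\nu)\,\lambda(dt).\tag{3}$$

*A measure $\nu$ minimizes $J$ if and only if $\Phi_\nu\ge J(\nu)$ everywhere. In that case equality holds on $\operatorname{supp}\nu$, and the minimizer is unique. A minimizer exists if $V(x)\ge c|x|^2-C$ for some $c>0$.*

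For $f=0$, the growth condition holds for boundedly supported priors with any weights, and for sub-Gaussian priors with positive weights.

We call $\nu$ an *equilibrium* if $\Phi_\nu$ is constant $\nu$-almost everywhere, or if $\nabla\Phi_\nu=0$ $\nu$-almost everywhere. The first condition describes fixed points of mirror descent on $\nu$. The second says that the distillation gradient vanishes at every generated sample. The minimizer satisfies both.

## 4 The Merged Model Is Singular

We call the priors *affinely related* if $\nabla\log P_tp_i-\nabla\log P_tp_j$ is affine in $x$ for all $i,j,t$. Gaussian priors are affinely related. Distinct densities with bounded support never are (Apx. D).

Let $x_{m,1},\dots,x_{m,m}$ be the zeros of the probabilists' Hermite polynomial of degree $m$. For a schedule of order $\beta$, define the *charges*

$$c_m=\mathbb E\sum_{j=1}^m e^{Rx_{m,j}},\qquad m=0,1,2,\dots\tag{4}$$

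Here $R$ has density proportional to $r^{2\beta-1}e^{-r^2/2}$ on $(0,\infty)$, and $R=0$ if $\beta=0$. The zeros sum to zero, so

$$c_0=0,\qquad c_1=1,\qquad c_m\ge m.$$

The weights are *non-resonant* if $\alpha_I:=\sum_{i\in I}\alpha_i$ is not a charge for any nonempty proper subset $I\subset[n]$. All positive weights are non-resonant. So are all guidance scales outside the discrete set $\{c_m\}$.

> **Theorem 4.1 (Singularity of flow-process merging).** *Suppose that the priors are not affinely related. There is a countable set $E\subset(0,\infty)$, depending only on the priors, with the following property.*
>
> *For every regular schedule with $\tau\notin E$, all non-resonant weights, and every $\nu\in\mathcal P_2$, the function $\Phi_\nu$ is non-constant. Hence every equilibrium, including the minimizer of (1), is supported on the zero set of a nonzero real-analytic function. This set has Lebesgue measure zero.*

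The proof is in Apx. B and C, and has three parts. First, each noised density extends to an entire function whose zeros are simple at all but countably many noise levels. Second, unless the priors are affinely related, some zero belongs to a proper subset $I$ of them. Third, a zero of order $m$ creates a singularity of strength $c_m$. To cancel the priors' singularity, the merged model would need a zero with $c_m=\alpha_I$, and no such $m$ exists.

**Corollary 4.2 (Failure of the lifted intersection).** *In Theorem 4.1, suppose that $f=0$, the weights are positive, and the priors are sub-Gaussian densities. Then:*

1. *The minimizer is at total variation distance $1$ from every density, including the priors and their intersection.*
2. *Every sequence with $J(\mu_k)\to\min J$ satisfies $\sum_i\alpha_iD_{KL}(\mu_k\|p_i)\to+\infty$.*
3. *For $t\notin E$, the function $q_t=\prod_i(P_tp_i)^{\alpha_i}$ is not proportional to $P_t\mu$ for any probability measure $\mu$.*

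This locates a conflict between the two ingredients of scalable intersection. An unrestricted flow may follow the normalized densities $q_t$ to the intersection, but by item 3 it does not retain scores. Among flows that do retain scores, the optimum is singular.

**Corollary 4.3 (Finitely many samples).** *Let $f=0$. Suppose that each prior is a product of boundedly supported laws on $\mathbb R$, and that Theorem 4.1 applies in every coordinate. Then the minimizer has finite support.*

**Remark.** Theorem 4.1 does not bound the size of the gaps in the support, which may be far below the noise scale $\sqrt\tau$. It gives no further loss of dimension when the priors already lie on a curved manifold. It also concerns the objective (1), and makes no claim about algorithms whose iterates cease to retain scores.

## 5 Macroscopic Collapse under Guidance

Negative weights can make the collapse visible at the scale of the data. Put $\Lambda=\int t^{-1}\lambda(dt)$ and $\bar\lambda(dt)=\lambda(dt)/(t\Lambda)$, and define

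$$M_\mu=\int P_tm_t^\mu\,\bar\lambda(dt),\qquad M=\sum_i\alpha_iM_{p_i}+\frac{\nabla f}{\Lambda},\qquad D(v)=\int\frac{v}{v+t}\,\bar\lambda(dt).$$

The map $M_\mu$ is the average result of noising a point and denoising it with $\mu$. The function $D$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. Differentiating (2) gives

$$\nabla\Phi_\nu=\Lambda(M_\nu-M).\tag{5}$$

> **Theorem 5.1 (Variance and dimension of the optimum).**
>
> *(a) If $\nabla M\preceq\kappa I$ everywhere with $\kappa<1$, then the minimizer $\nu$ exists and*
> $$\tfrac1d\operatorname{tr}\operatorname{Cov}(\nu)\le D^{-1}(\max\{\kappa,0\}).$$
> *Isotropic Gaussian priors attain this bound.*
>
> *(b) Suppose that a minimizer exists. Suppose also that $v^\top\nabla M(x)v\le-\kappa|v|^2$ for all $x$ and all $v$ in a subspace $L$, where $\kappa>0$. Then there is a smooth graph $\mathcal M$ over $L^\perp$ such that every $\mu\in\mathcal P_2$ satisfies*
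> $$\mathbb E_\mu\operatorname{dist}(X,\mathcal M)^2\le\frac{2\,(J(\mu)-\min J)}{\Lambda\kappa}.$$

**Corollary 5.2 (Collapse at finite guidance).** *Let $f=0$. Suppose that $p_c,p_\varnothing$ are positive $C^2$ densities with $-\nabla^2\log p_c\succeq I/v_c$ and $-\nabla^2\log p_\varnothing\preceq I/v_\varnothing$, where $v_c<v_\varnothing$. Then the optimal student is a point mass whenever*

$$w\ge w^*:=\frac{D(v_\varnothing)}{D(v_\varnothing)-D(v_c)}.$$

*The threshold is exact for isotropic Gaussians.*

## 6 Illustrative Settings

**Two smooth priors with an atomic merge.** Let $p_1=\mathcal N(0,1)$ and $p_2=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$, with balanced weights and $f=0$. Then

$$q_t(x)\propto\gamma_{1+t}(x)\sqrt{\cosh(x/(1+t))},$$

which has a branch point at $i\pi(1+t)/2$. The set $E$ defined in Apx. B is empty here. The optimum is therefore purely atomic for every regular schedule.

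**The exceptions are needed.** Take $\lambda=\delta_\tau$. With the resonant weights $(-1,2)$, the same priors give $q_\tau\propto\gamma_{1+\tau}\cosh^2(x/(1+\tau))$. This is a noised Gaussian mixture, so the optimum has a density. Next, replace $p_1$ by the mixture with $P_\tau p_1\propto e^xP_\tau p_2$. The priors are not affinely related, but $q_\tau$ is again a noised mixture. Thus $E$ can be nonempty.

**Gaussian priors.** Let $p_i=\mathcal N(0,\operatorname{diag}(v_{i1},\dots,v_{id}))$ and $f=0$. Suppose that $\kappa_j:=\sum_i\alpha_iD(v_{ij})<1$ for each $j$. For the centered Gaussian $\nu$ with variances

$$v_j=D^{-1}(\max\{\kappa_j,0\}),\tag{6}$$

equation (5) gives $\Phi_\nu=\text{const}+\frac\Lambda2\sum_j\max\{-\kappa_j,0\}x_j^2$. By Proposition 3.1, $\nu$ is the optimum. This proves the sharpness claims in Sec. 5.

For example, let $v_\varnothing=1$, $v_c=1/2$, and let $\bar\lambda$ be uniform on $[\tau,1]$. As $\tau\to0$, we have $D(v)\to v\log(1+1/v)$ and $w^*\to4.8$ approximately. The intended law, proportional to $p_c^wp_\varnothing^{1-w}$, has variance $1/(1+w)>0$ at every scale.

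## 7 Related Work

**Flow merging and composition.** The flow-process intersection, and the role of score retention in merging, come from De Santi et al. (2026). It is well known that products do not commute with noising (Du et al., 2023; Bradley and Nakkiran, 2024), and Skreta et al. (2025) correct for this at sampling time. Corollary 4.2(3) is stronger than non-commutation: the geometric mean of noised priors is not a noised copy of any law.

**Distribution matching.** Anantaraman et al. (2026) derive the product-of-experts target at a fixed noise level, without constraining it to be a noised law. Yu et al. (2026) observe that such an identity does not determine the global optimum. Zhao et al. (2026) note that guidance breaks the hypothesis under which the teacher is recovered. Kim et al. (2026) exhibit a suboptimal stationary point mass for one teacher. Our results concern the global optimum itself, so better optimization or greater capacity does not remove the collapse.

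**Discrete optimizers.** The passage from a non-constant analytic first variation to a thin support is due to Smith (1971), for channel capacity. Chan et al. (2005) treat higher dimensions, and Lindsay (1983) proves discreteness for mixture likelihoods. Non-constancy cannot hold for arbitrary costs, since every input law is optimal for a suitably matched cost (Gastpar et al., 2003). Our contribution is to prove it for the costs generated by arbitrary priors.

**Complex zeros.** We borrow the first-contact method of analytic continuation from Zerner (1971). The description of multiple zeros of the heat equation by Hermite polynomials is classical (see Angenent, 1988).

## 8 Conclusion

Matching several noised priors with one clean distribution forces that distribution to be singular, apart from explicit exceptions. Under guidance, the optimum can also lose whole directions, or all of its variance, at a finite scale. Two questions remain open here: whether the support is finite for generic non-product priors, and how regular the optimum is when the schedule reaches zero noise.

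## A Proof of Proposition 3.1

**Growth bounds.** Let $\mu$ give mass at least $1/2$ to the ball of radius $r$. Uniformly for $t$ in a compact subset of $(0,\infty)$,

$$ce^{-(|x|+r)^2/2t}\le P_t\mu(x)\le C.\tag{7}$$

The posterior expectation of $e^{|X-x|^2/2t}$ equals $(2\pi t)^{-d/2}/P_t\mu(x)$. By (7), all posterior moments therefore grow polynomially in $x$. So do all derivatives of $\log P_t\mu$, which are polynomials in these moments, $x$ and $1/t$. This justifies our differentiations under integrals on $\mathbb R^d$.

In particular, $J$ is finite on $\mathcal P_2$, and

$$\Phi_\nu+f=P_\tau H,\qquad H:=\int P_{t-\tau}h_t\,\lambda(dt),\tag{8}$$

where $H$ is smooth with quadratic growth. Thus $\Phi_\nu$ extends to an entire function.

**Optimality.** Inserting $\log P_t\nu$ into (1) and using $\sum_i\alpha_i=1$ gives (3). In particular, $\int\Phi_\nu\,d\nu=J(\nu)$, and sufficiency follows.

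For necessity, take $\mu=(1-\varepsilon)\nu+\varepsilon\delta_x$. The KL term in (3) is at most $\varepsilon^2\int\chi^2(P_t\delta_x\|P_t\nu)\lambda(dt)$, which is $O(\varepsilon^2)$ by (7). Hence $\Phi_\nu(x)\ge J(\nu)$. Equality on the support follows by integrating against $\nu$. Uniqueness follows from (3) and the injectivity of $P_t$.

**Existence.** We have $J(\nu)=\int\!\int P_t\nu\log P_t\nu\,dx\,\lambda(dt)+\int V\,d\nu$. The first term is at least $-C\log(2+\mathbb E_\nu|X|^2)$. A minimizing sequence thus has bounded second moments and a weakly convergent subsequence. Both terms are lower semicontinuous along it. ∎

## B Complex Zeros of Noised Densities

The product $z\cdot z'$ is bilinear on $\mathbb C^d$. A *hypersurface* is a closed complex-analytic set of pure codimension one. A subset of it is *thin* if it is covered by countably many nowhere dense analytic subsets of its open subsets. We use the following standard facts (Chirka, 1989; Whitney, 1965).

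- An analytic set has a locally finite, hence countable, family of irreducible components. A nowhere dense analytic subset has smaller dimension.
- A hypersurface in a convex domain has a global reduced equation.
- For a hypersurface $S\subset\mathbb C^d$, the closure $\mathcal C$ of the pairs $(z,\ell)$, with $z\in S$ regular and $\ell\cdot T_zS=0$, is analytic of pure dimension $d$.

**Lemma B.1 (A generic exposed point).** *Let $S\subset\mathbb C^d$ be a nonempty hypersurface disjoint from $\mathbb R^d$, and let $B\subset S$ be thin. There is a regular point $z_0=x_0+i\rho_0e\in S\setminus B$, with $\rho_0>0$ and $e$ a real unit vector, such that:*

1. *$S$ has a normal $\ell$ at $z_0$ with $|\ell-ie|<1/5$. In particular, $\operatorname{Re}(-\ell\cdot\ell)>0$.*
2. *The cone $\mathcal K=\{x+i\rho e:\ 0\le\rho\le\rho_0-|x-x_0|/2\}$ meets $S$ only at $z_0$.*

*Proof.* Include the singular points of $S$ in $B$. For $a\in\mathbb C^d$ with $|a|<1/16$, consider

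$$\varphi_a(z)=|y|+\tfrac18\sqrt{1+|x|^2}+\operatorname{Re}(a\cdot z),\qquad z=x+iy.$$

This function is coercive, so it has a minimizer $z_0=x_0+i\rho_0e$ on $S$, with $\rho_0>0$. Its differential there is $v\mapsto-\operatorname{Re}(\ell\cdot v)$, where

$$\ell=ie-\frac{x_0}{8\sqrt{1+|x_0|^2}}-a.\tag{9}$$

Thus $|\ell-ie|<1/5$. Any other point of $\mathcal K$ has the form $z_0+x-i\sigma e$ with $\sigma>0$ and $|x|\le2\sigma$. At that point $\varphi_a-\varphi_a(z_0)\le-\sigma+\sigma/4+\sqrt5\sigma/16<0$. This proves item 2.

We claim that $(z_0,\ell)\in\mathcal C$. This is trivial for $d=1$. Otherwise, take affine coordinates $(v',v_d)$ centered at $z_0$, with $v_d=\ell\cdot(z-z_0)$. Minimality gives $\operatorname{Re}v_d\le C|v|^2$ on $S$ near $0$.

Let $F$ be a reduced equation of $S$, with leading homogeneous part $F_m$. Hurwitz's theorem, applied to $\delta^{-m}F(\delta v)$, shows that $F_m$ has no zero with $\operatorname{Re}v_d>0$. By homogeneity, $F_m$ is a multiple of $v_d^m$. Weierstrass preparation now describes $S$ near $0$ by $m$ roots $v_d=\theta_j(v')=o(|v'|)$.

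The function $\sum_j|\theta_j|^2$ is continuous. Off the discriminant locus its Laplacian is $4\sum_j|\nabla\theta_j|^2$, so it is subharmonic throughout. It is $o(\delta^2)$ on the ball of radius $2\delta$, so its Laplacian has average $o(1)$ on the ball of radius $\delta$. There are therefore regular points tending to $z_0$ at which $\nabla\theta_j\to0$. Their normals tend to $\ell$, proving the claim.

The part of $\mathcal C$ above $B$ is a countable union of analytic pieces of complex dimension at most $d-1$. By (9), $a$ is a smooth function of $(z_0,\ell)$. The values of $a$ that give $z_0\in B$ thus form a null set in $\mathbb C^d$. Choose any other value. ∎

For a probability measure $\mu$, define $U(z,t)=\int\gamma_t(z-y)\,\mu(dy)$. This function is holomorphic on $\Omega=\mathbb C^d\times\{\operatorname{Re}t>0\}$ and solves $\partial_tU=\frac12\Delta U$. For real $t$, the function $U(\cdot,t)$ is positive on $\mathbb R^d$ and entire of order at most two. An entire function is *square-free* if it vanishes to order at most one along every irreducible hypersurface.

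**Lemma B.2 (Simple zeros).** *The function $U(\cdot,t)$ is square-free for all but countably many $t>0$.*

*Proof.* Suppose not. For uncountably many $t$, the set $\{U=0,\ \nabla_zU=0\}$ contains $S_t\times\{t\}$, with $S_t$ an irreducible hypersurface. One irreducible component $Z$ of this set contains uncountably many of them. Then $Z$ has dimension $d$, and $t$ is non-constant on $Z$.

Write $U=\phi^mg$, where $\phi$ is a reduced equation of $Z$ and $g|_Z\not\equiv0$. Since $t$ is non-constant on $Z$, we have $\nabla_z\phi|_Z\not\equiv0$. The vanishing of $\nabla_zU$ then forces $m\ge2$. Dividing the heat equation by $\phi^{m-2}$ and restricting to $Z$ gives

$$\nabla_z\phi\cdot\nabla_z\phi=0\quad\text{on }Z.$$

The set $Z\cap\{\nabla_z\phi=0\}$ has dimension at most $d-1$, so it contains only countably many of the sets $S_t\times\{t\}$. For any of the remaining ones, the normals of $S_t$ satisfy $\ell\cdot\ell=0$ outside a thin set. Since $S_t$ avoids $\mathbb R^d$, this contradicts Lemma B.1. ∎

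Let $U_i$ be the function associated with $p_i$. Define $E$ as the set of $t>0$ for which at least one of the following holds:

- **(E1)** Some $U_i(\cdot,t)$ is not square-free.
- **(E2)** Two distinct irreducible components of $\{\prod_{i=1}^nU_i=0\}$ contain a common nonempty hypersurface of $\mathbb C^d\times\{t\}$.
- **(E3)** All differences of prior scores at level $t$ are affine.

**Lemma B.3.** *If the priors are not affinely related, then $E$ is countable. For $t\notin E$, the functions $U_i(\cdot,t)$ do not all have the same zeros.*

*Proof.* Lemma B.2 handles (E1). Two distinct components intersect in dimension at most $d-1$, so each pair contributes countably many values to (E2). For (E3), some third spatial derivative of some $\log(U_i/U_j)$, at a fixed real point, is a nonzero real-analytic function of $t$. It has countably many zeros.

Suppose that $t\notin E$ and the zero sets agree. By square-freeness, each $U_i/U_1$ at level $t$ is entire and zero-free. On every complex line it has order at most two. Hadamard's theorem makes its logarithm a polynomial of degree at most two, which gives (E3), a contradiction. ∎

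## C Proof of Theorem 4.1

Suppose that $\Phi_\nu$ is constant. The operator $P_\tau$ is injective on functions of polynomial growth and bijective on polynomials of degree at most two. By (8), $H$ is such a polynomial.

Let $U_0$ be associated with $\nu$, so that $h=\log U_0-\sum_{i\ge1}\alpha_i\log U_i$. The spatial derivatives of $h$ are meromorphic on $\Omega$.

**Step 1: schedules of order zero.** If $\tau$ is isolated, then $H$ equals $\lambda(\{\tau\})h_\tau$ plus an entire function. Hence $h_\tau$ extends to an entire function. By Lemma B.3, there is an irreducible hypersurface along which exactly the priors in some nonempty proper subset $I$ vanish, each to order one. Let $m$ be the order of $U_0(\cdot,\tau)$ along it. Since $\nabla h_\tau$ has no pole, $\alpha_I=m=c_m$. This contradicts non-resonance.

From now on $\beta>0$, and we write $t=\tau+s$.

**Step 2: there is a singularity at level $\tau$.** Let $\mathcal Z$ be the union of the irreducible components $Z$ of $\{\prod_{i=0}^nU_i=0\}$ with

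$$\operatorname{ord}_ZU_0\ne\sum_{i\ge1}\alpha_i\operatorname{ord}_ZU_i.$$

It is closed, and the spatial derivatives of $h$ are holomorphic outside it. Put $S=\{z:(z,\tau)\in\mathcal Z\}$. This is a hypersurface disjoint from $\mathbb R^d$.

We show that $S$ is nonempty. A component $Z$ that meets level $\tau$ meets all nearby real levels, by Hurwitz's theorem. Lemma B.2, applied also to $\nu$, then gives $\operatorname{ord}_ZU_i\in\{0,1\}$ for $0\le i\le n$. If $S$ were empty, the set $I$ of priors vanishing on any such $Z$ would satisfy $\alpha_I\in\{0,1\}$. Non-resonance would make $I$ empty or equal to $[n]$, contradicting Lemma B.3.

**Step 3: choosing a point.** Let $B$ contain the points of $S$ at which the zero set of $\prod_{i=0}^nU_i(\cdot,\tau)$ is singular. For an irreducible component of $S$, let $m$ be the order of $U_0(\cdot,\tau)$ along it, and let $I$ be the set of priors that vanish on it. There are two cases.

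*Case 1: $(m,I)\ne(1,[n])$.* Then

$$c_m\ne\alpha_I.\tag{10}$$

For nonempty proper $I$, this is non-resonance. If $I$ is empty, then $m\ge1$ and $c_m>0$. If $I=[n]$, then $m\ne1$, so $c_m\ne1$.

*Case 2: $(m,I)=(1,[n])$.* Near a point outside $B$, each $U_i$ has nonzero spatial gradient and vanishes on one smooth sheet. Since (E2) fails, the priors share their sheet, and their ratios are holomorphic and zero-free. The sheet of $U_0$ is different, because the point lies in $\mathcal Z$.

On the priors' sheet, $U_0$ thus vanishes at $s=0$ but not identically. Locally we can write $U_0=QU_1+s^kb$, where $k\ge1$, $Q$ and $b$ are holomorphic, $Q$ is zero-free, and $b$ is not identically zero on $S\times\{\tau\}$. Consequently,

$$h=\log\Big(1+\frac{s^kb}{QU_1}\Big)+\text{a holomorphic function}.\tag{11}$$

Add the zeros of $b$ to $B$, for a countable cover by such neighborhoods. The set $B$ remains thin.

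Now take $z_0,e,\ell,\mathcal K$ from Lemma B.1, and use the $m$ and $I$ of the component through $z_0$. Set $\vartheta=0$ in Case 1 and $\vartheta=2k-1$ in Case 2. Fix an integer $N>\vartheta+2\beta+2$, and let

$$g_s=\partial_e^Nh(\cdot,\tau+s).$$

**Step 4: the local model.** Write $\ell\cdot\ell=-\omega^2$ with $|\arg\omega|<\pi/4$, and put $\zeta=\ell\cdot v$. The leading term of $U_0(z_0+v,\tau)$ is $C_0\zeta^m$ with $C_0\ne0$. The heat equation determines the time derivatives, so

$$U_0(z_0+v,\tau+s)=C_0\prod_{j=1}^m\big(\zeta-\omega\sqrt s\,x_{m,j}\big)+O\big((|v|+\sqrt s)^{m+1}\big).\tag{12}$$

Here the product is $e^{s\Delta/2}\zeta^m$. The same formula holds for $U_i$, with order $1$ if $i\in I$ and order $0$ otherwise.

For $z=x+i\rho e\in\mathcal K$, let $\sigma(z)=\rho_0-\rho$ be its depth below the vertex. Then $|z-z_0|\le\sqrt5\,\sigma(z)$ and $\operatorname{Re}\ell\cdot(z-z_0)\ge\sigma(z)/2$.

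We claim that there are $K,s_0,C>0$ such that $g_s$ is holomorphic near $z$ and

$$|g_s(z)|\le C\sigma(z)^{\vartheta-N}\quad\text{whenever }z\in\mathcal K,\ \ \sigma(z)\ge K\sqrt s,\ \ 0<s\le s_0.\tag{13}$$

First let $\sigma=\sigma(z)$ be small. On the disc $\{z+\eta e:|\eta|\le\sigma/8\}$ we have $\operatorname{Re}\zeta\ge\sigma/3$ and $|v|\le3\sigma$. For large $K$, (12) shows that each $U_i$ differs from its leading term in $\zeta$ by a relative error of at most $1/2$ on this disc.

In Case 1, $h-(m-\alpha_I)\log\zeta$ is therefore holomorphic and uniformly bounded on the disc. In Case 2, the logarithm in (11) is $O(\sigma^{2k-1})$. Cauchy's estimates give (13) in both cases. Away from the vertex, (13) follows by compactness, since $\mathcal K\cap S=\{z_0\}$.

Equations (11) and (12) also give the scaling limit. Using $(j-1)!\,\zeta^{-j}=\int_0^\infty\xi^{j-1}e^{-\xi\zeta}d\xi$, we obtain, as $\delta\downarrow0$,

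$$\delta^{N-\vartheta}g_{\delta^2s}(z_0+\delta v)\longrightarrow b_0\int_0^\infty\xi^{N-1}e^{-\xi\,\ell\cdot v}\,W(\xi,s)\,d\xi,\tag{14}$$

where $b_0\ne0$ and

$$W(\xi,s)=\begin{cases}\sum_{j=1}^me^{\xi\omega\sqrt s\,x_{m,j}}-\alpha_I&\text{in Case 1},\\ \xi s^k&\text{in Case 2}.\end{cases}$$

The convergence is locally uniform for $v=x-i\sigma e$ with $|x|\le2\sigma$ and $\sigma\ge K\sqrt s>0$. We take $K$ large enough that $4|\omega x_{m,j}|\le K$ for all $j$, which makes the integral absolutely convergent.

**Step 5: continuation to the vertex.** Fix $z=x+i\rho e\in\mathcal K$ and $0<s\le s_0$. In the integral $P_sg_s(z)=\int_{\mathbb R^d}\gamma_s(z-z')g_s(z')\,dz'$, deform the coordinate along $e$ to the contour

$$z'=x'+i\big(\rho-\tfrac12|x'-x|-K\sqrt s\big)_+e,\qquad x'\in\mathbb R^d.$$

The non-real points swept out lie in $\mathcal K$ and have depth at least $\sigma(z)+K\sqrt s$. By (13), Cauchy's theorem applies. On the new contour,

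$$|\gamma_s(z-z')|\le(2\pi s)^{-d/2}e^{K^2}e^{-|x'-x|^2/4s}.$$

Use (13) on the non-real part of the contour and polynomial growth on the real part. This gives

$$|P_sg_s(z)|\le C\big(\sigma(z)+\sqrt s\big)^{\vartheta-N}.\tag{15}$$

For $s\ge s_0$ in the range of the schedule, (15) follows directly from polynomial growth.

Let $\lambda_0$ be $\lambda$ shifted by $-\tau$. It has no atom at $0$. By (15), the function

$$F(z)=\int P_sg_s(z)\,\lambda_0(ds)$$

is continuous on $\mathcal K\setminus\{z_0\}$ and holomorphic inside the triangle $\mathcal K\cap(x_0+\mathbb Ce)$. On the real base of this triangle, $F=\partial_e^NH=0$. Schwarz reflection and the identity theorem yield

$$F(z_0-i\delta e)=0\qquad(0<\delta<\rho_0).\tag{16}$$

**Step 6: the singularity does not cancel.** Put

$$L_\delta(s)=\delta^{N-\vartheta}P_{\delta^2s}g_{\delta^2s}(z_0-i\delta e).$$

By (15), $|L_\delta(s)|\le C(1+\sqrt s)^{\vartheta-N}$. After rescaling by $\delta$, the contour of Step 5 tends to $v=x-i(1+|x|/2+K\sqrt s)e$. We apply (14), dominated convergence and Fubini's theorem, and then evaluate the Gaussian integral of $e^{-\xi\ell\cdot v}$. Locally uniformly in $s>0$, this gives

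$$L_\delta(s)\longrightarrow L(s)=b_0\int_0^\infty\xi^{N-1}e^{-\xi\zeta_0-\omega^2s\xi^2/2}\,W(\xi,s)\,d\xi,$$

where $\zeta_0=-i\,\ell\cdot e$ has positive real part.

The rescaled measures $A\mapsto\delta^{-2\beta}\lambda_0(\delta^2A)$ converge vaguely to a positive multiple of $s^{\beta-1}ds$. Uniformly in $\delta$, they give $[0,s]$ mass at most $Cs^\beta$. Since $N-\vartheta>2\beta$, the bound on $L_\delta$ controls both tails. Hence (16) implies

$$\int_0^\infty L(s)s^{\beta-1}ds=0.$$

In both cases $W(\xi,s)=\xi^{-\vartheta}W(1,\xi^2s)$. Substituting $r=\xi\sqrt s$ factors the last integral into absolutely convergent integrals:

$$2b_0\int_0^\infty\xi^{N-1-\vartheta-2\beta}e^{-\xi\zeta_0}\,d\xi\ \int_0^\infty r^{2\beta-1}e^{-\omega^2r^2/2}\,W(1,r^2)\,dr.$$

The first is a nonzero Gamma integral. In the second we may rotate the ray of integration, since $|\arg\omega|<\pi/4$. In Case 1 the result is a nonzero multiple of $c_m-\alpha_I$, which is nonzero by (10). In Case 2 it is another nonzero Gamma integral. This is a contradiction.

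Thus $\Phi_\nu$ is non-constant. An equilibrium is supported either on a level set of $\Phi_\nu$ or on the zeros of a nonzero partial derivative of $\Phi_\nu$. Both are zero sets of nonzero real-analytic functions. ∎

## D Remaining Proofs

**Distinct densities with bounded support are not affinely related.** The difference $m_t^{p_1}-m_t^{p_2}$ is bounded, so if it is affine it equals a constant $a_t$. By uniqueness of Laplace transforms, $e^{-|y|^2/2t}p_1$ is a multiple of the translate by $a_t$ of $e^{-|y|^2/2t}p_2$. Comparing supports shows that $a_t=a$ does not depend on $t$. Then $p_1(y+a)\propto e^{a\cdot y/t}p_2(y)$ for every $t$. This forces $a=0$ and $p_1=p_2$. ∎

**Proof of Corollary 4.2.** Item 1 follows from Proposition 3.1 and Theorem 4.1.

For item 2, let $\nu$ be the minimizer and let $T=\max\operatorname{supp}\lambda$. By (3) and data processing, $D_{KL}(P_T\mu_k\|P_T\nu)\to0$. Characteristic functions then show that $\mu_k\to\nu$ weakly. Lower semicontinuity gives $\liminf_kD_{KL}(\mu_k\|p_i)\ge D_{KL}(\nu\|p_i)=\infty$.

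For item 3, proportionality would make $\log P_t\mu-\log q_t$ constant, hence entire. The order comparison in Step 1 of Apx. C excludes this. ∎

**Proof of Corollary 4.3.** For product measures, the first variation is a sum over coordinates. By Proposition 3.1, the minimizer is the product of the one-dimensional minimizers.

In one dimension, Theorem 4.1 makes the support locally finite. On it, $M_\nu=M$ by (5), and $M$ is bounded. As $x\to\infty$, each $m_t^\nu(x)$ increases to $\sup\operatorname{supp}\nu$, and so does $M_\nu(x)$. The support is therefore bounded above, and similarly below. It is thus finite. ∎

**Proof of Theorem 5.1.** (a) Since $\nabla V=\Lambda(x-M)$ and $\kappa<1$, the potential $V$ is strongly convex, so a minimizer $\nu$ exists. Let $X,X'$ be independent samples from it. Let $v_1,\dots,v_d$ be the eigenvalues of its covariance, with mean $\bar v$. On the support $M_\nu=M$, so

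$$\mathbb E\langle X-\mathbb EX,M_\nu(X)\rangle=\tfrac12\mathbb E\langle X-X',M(X)-M(X')\rangle\le\kappa d\bar v.$$

The left side equals $\int\operatorname{tr}\operatorname{Cov}\big(m_t^\nu(X+\sqrt tG)\big)\bar\lambda(dt)$. The conditional mean explains at least as much variance as the best affine estimator. Hence the left side is at least

$$\int\sum_j\frac{v_j^2}{v_j+t}\,\bar\lambda(dt)\ge d\bar v\,D(\bar v),$$

by convexity of $v^2/(v+t)$. Either $\bar v=0$ or $D(\bar v)\le\kappa$, which proves the bound. Sharpness is (6).

(b) The matrix $\nabla m_t^\nu$ is a posterior covariance divided by $t$, so $\nabla M_\nu\succeq0$. By (5), $\Phi_\nu$ is $\Lambda\kappa$-strongly convex on every translate of $L$. Its minimizers on these translates form a smooth graph $\mathcal M$, by the implicit function theorem. Since $\Phi_\nu\ge\min J$ everywhere,

$$\Phi_\nu(x)-\min J\ge\tfrac12\Lambda\kappa\operatorname{dist}(x,\mathcal M)^2.$$

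Integrate against $\mu$ and apply (3). ∎

**Proof of Corollary 5.2.** The Brascamp–Lieb and Cramér–Rao inequalities, applied to the posteriors, give

$$\nabla m_t^{p_c}\preceq\frac{v_c}{v_c+t}I,\qquad\nabla m_t^{p_\varnothing}\succeq\frac{v_\varnothing}{v_\varnothing+t}I.$$

Theorem 5.1(a) therefore applies with $\kappa=wD(v_c)-(w-1)D(v_\varnothing)$. This is nonpositive exactly when $w\ge w^*$. For isotropic Gaussians, (6) gives positive variance whenever $1\le w<w^*$. ∎
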